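# Deterministic Budget-Feasible Mechanisms with Predictions: Optimal Consistency for Subadditive Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amanatidis et al. (2025) showed that a prediction of the optimum cannot bring the approximation ratio of a universally truthful, budget-feasible mechanism below 2. Randomized mechanisms for additive valuations already achieve 2, so they concluded that such predictions are of little use offline. We ask what a prediction is worth to a *deterministic* mechanism. Given only a predicted optimal value, our deterministic offline mechanism is exactly 2-consistent for every subadditive valuation, and it is 6-robust against errors of any size in either direction. This consistency is optimal, and it is below the $1+\sqrt2$ barrier that deterministic mechanisms face without predictions. The mechanism takes exponential time in general. For additive valuations it runs in polynomial time, at an arbitrarily small loss. We also show that deterministic 2-consistency forces robustness at least 3. Finally, if the optimal *set* is predicted and the valuation on it is known in advance, we obtain consistency 2 online under random arrivals, using deterministic posted prices with no bound on their computation time.

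## 1 Introduction

In a procurement auction, a buyer hires agents whose costs are private. The budget-feasible model of Singer (2010) asks her to hire a valuable set through a truthful mechanism whose total payment stays within a budget. Her benchmark, OPT, is the best value she could afford if she knew the costs.

Amanatidis et al. (2025) added to this model a prediction $\omega$ of OPT. A mechanism is then judged by its ratio when the prediction is correct (consistency) and by its ratio when it may be wrong (robustness). They obtained large improvements for online arrivals. For the offline problem they proved that consistency below 2 is impossible, and they read this as evidence that predictions help little there.

That reading rests on randomized mechanisms for additive valuations, where ratio 2 is available without predictions. Deterministic mechanisms without predictions cannot beat $1+\sqrt2$ even for additive valuations, and the known ratios for richer classes are larger still. This raises a question that we have not seen asked:

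> *How much of the loss beyond the factor 2 is caused merely by not knowing the number OPT?*

We show that, computation aside, all of it is. Once OPT is known, deterministic mechanisms for subadditive valuations have the same optimal ratio as universally truthful mechanisms for additive ones.

**Our Contribution.** Our results are the following.

- In Section 3 we give a deterministic clock auction that, for monotone subadditive valuations, buys half the value of any given affordable set. Its prices are the marginals of an explicit potential, the reciprocal of the expected threshold of a set family.

- In Section 4 we prove our main result. For every subadditive valuation, monotone or not, a deterministic offline mechanism with a value prediction is **2-consistent and 6-robust**. The robustness also covers arbitrary overestimates, which Amanatidis et al. exclude. The mechanism takes exponential time. For additive valuations we obtain consistency $2/(1-\varepsilon)$ and robustness $6/(1-\varepsilon)$ in time polynomial in the input size and $1/\varepsilon$.

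- In Section 5 we consider random arrivals with a predicted optimal set, on which the valuation is known in advance. Deterministic posted prices achieve the optimal consistency 2 for every subadditive valuation. This is an information-theoretic result, and the mechanism has no robustness guarantee by itself.

- In Section 6 we show that a deterministic $\alpha$-consistent, $\rho$-robust mechanism must satisfy $(\alpha-1)(\rho-1)\ge2$, even for additive valuations. Hence the best robustness compatible with deterministic 2-consistency lies between 3 and 6. We do not close this gap.

**Related Work.** For additive valuations without predictions, Chen et al. (2011) proved lower bounds of 2 for randomized and $1+\sqrt2$ for deterministic mechanisms. Gravin et al. (2020) achieved 2 and 3, respectively. For submodular valuations, Han and Lu (2026) give deterministic linear-time mechanisms with ratios 3.796 (monotone) and 9.765 (non-monotone).

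For subadditive valuations, Bei et al. (2017) proved that a randomized constant-factor mechanism exists, and Neogi et al. (2024) constructed one that runs in exponential time. With polynomially many demand queries, Balkanski et al. (2022) obtain $O(\log n/\log\log n)$ deterministically, and Neogi et al. (2025) obtain $O(\log\log n)$ with randomization. Anagnostides et al. (2026) use potentials and marginal-contribution payments to obtain a randomized ratio of $2e+1$. We quote this last result from memory and do not rely on it.

Online, Amanatidis et al. (2025) approach consistency 6 for monotone and 19 for non-monotone submodular valuations. Their mechanisms run in polynomial time and need only a value prediction, so Section 5 does not subsume them. Without predictions, no constant online ratio is possible even for XOS valuations (Charalampopoulos et al., 2026).

The closest precursor of Sections 3 and 5 is a minimax lemma of Neogi et al. (2024), implicit in Bei et al. (2017). It shows that a suitable *random* price vector buys half the value of a given affordable set in expectation. A fixed price vector cannot do this (Neogi et al., 2025). We show that adaptivity can replace the randomness at no loss.

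Several of our tools have earlier sources. Selecting a set in a way that its members cannot manipulate, and then making offers within it, follows Bei et al. (2017) and Gravin et al. (2020). Our potential is built from the multilinear extension of Owen (1972), in the spirit of Hart and Mas-Colell (1989). Section 5 uses the symmetry argument of "poorman" bidding games (Lazarus et al., 1999); see Meir et al. (2018) for related games that divide items. Section 6 uses the three-agent instance of Chen et al. (2011).

## 2 Preliminaries

There is a set $N=[n]$ of agents and a public valuation $v:2^N\to\mathbb R_{\ge0}$, not identically zero, with $v(\emptyset)=0$. We write $v(i)$, $S+i$ and $S-i$ for $v(\{i\})$, $S\cup\{i\}$ and $S\setminus\{i\}$. The valuation is *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all disjoint $S,T$. It is *monotone* if $v(S)\le v(T)$ whenever $S\subseteq T$. Additive, non-negative submodular and XOS valuations are all subadditive.

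We scale the budget to 1. As in Amanatidis et al. (2025), costs are positive and at most the budget, so $c_i\in(0,1]$. Let $c(S)=\sum_{i\in S}c_i$. Let $S^*$ maximize $v(S)$ subject to $c(S)\le1$, and put $\mathrm{OPT}=v(S^*)$.

**Mechanism Design.** A mechanism maps declared costs to a hired set and to payments for its members. It is *budget-feasible* if the payments sum to at most 1. It is *individually rational* if each hired agent receives at least her declared cost, and *truthful* if declaring the true cost is a dominant strategy. A distribution over deterministic mechanisms with these properties is *universally truthful*.

An allocation rule is *monotone* if a hired agent stays hired when she lowers her cost. Her *threshold* is the supremum of the costs in $(0,1]$ at which she is hired, with the other costs fixed.

**Lemma 2.1** (Myerson, 1981). *(i) A monotone allocation rule that pays each hired agent her threshold is truthful and individually rational.*

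*(ii) Suppose a deterministic, truthful, individually rational mechanism hires $i$ at $(z,\mathbf c_{-i})$. Then for every $z'<z$ it hires $i$ at $(z',\mathbf c_{-i})$ and pays her at least $z$.*

**Predictions.** A *value prediction* is a number $\omega>0$, and it is perfect if $\omega=\mathrm{OPT}$. A *set prediction* is a set $\hat S\subseteq N$, and it is perfect if $\hat S$ is an optimal solution. A mechanism is *$\alpha$-consistent* if its expected value is at least $\mathrm{OPT}/\alpha$ under every perfect prediction. It is *$\rho$-robust* if its expected value is at least $\mathrm{OPT}/\rho$ under every prediction.

**Theorem 2.2** (Amanatidis et al., 2025, Theorem 6.1). *No universally truthful, individually rational, budget-feasible mechanism is $\alpha$-consistent for any $\alpha<2$, even for additive valuations and with a set prediction.*

As they observe, the bound also applies to value predictions and to online mechanisms. Their hard distribution includes one profile with a zero cost, which can be omitted without affecting the argument.

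## 3 A Clock Auction for Hiring a Winning Set

Let $R$ be a set of agents. Call $\mathcal F\subseteq2^R$ a *game* on $R$ if it is closed under supersets, $R\in\mathcal F$, and $\emptyset\notin\mathcal F$. Its members are the *winning* sets. For $A\subseteq R$, let $A_p$ contain each agent of $A$ independently with probability $p$, and define

$$\theta_{\mathcal F}(A)=\int_0^1\Pr[A_p\notin\mathcal F]\,dp .$$

We drop the subscript when it is clear. The function $\theta$ is positive and non-increasing in $A$, and $\theta(A)=1$ if $A\notin\mathcal F$. For $i\in A$, define the price

$$q_i(A)=\frac1{\theta(A)}-\frac1{\theta(A-i)}\ \ge 0 .$$

An agent *accepts* an offer if it is at least her declared cost. All ties below are broken by fixed rules that ignore the costs.

> **Mechanism 1:** $\mathrm{Clock}(R,\mathcal F,\beta)$, for a game $\mathcal F$ on $R$ and a budget $\beta\ge0$.
>
> 1. Set $A=R$.
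> 2. If $A\notin\mathcal F$, **fail**.
> 3. Choose a winning set $W\subseteq A$ minimizing $\sum_{i\in W}q_i(A)$.
> 4. Offer $\beta q_i(A)$ to the agents $i\in W$ in index order. At the first rejection, remove that agent from $A$ and go to line 2.
> 5. If all of $W$ accepted, **return** $W$.

An offer above one that the agent has already accepted is redundant, so this procedure can be run as a descending clock auction.

**Theorem 3.1.** *(i) If Mechanism 1 returns $W$, the last offers to the members of $W$ sum to at most $\beta$.*

*(ii) If it fails, the set $D$ of removed agents is nonempty and satisfies $c(D)>\beta\,(1/\theta(R)-1)$.*

**Corollary 3.2.** *Let $v$ be monotone and subadditive, with $v(R)>0$ and $c(R)\le1$. With $\beta=1$ and $\mathcal F=\{X\subseteq R:v(X)\ge v(R)/2\}$, Mechanism 1 returns a set of value at least $v(R)/2$.*

The proofs use two lemmas. The first explains the choice of prices.

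**Lemma 3.3.** *Every winning set $A$ has a winning subset $W$ with $\sum_{i\in W}q_i(A)\le1$.*

*Proof.* Give the agents $i\in A$ independent uniform labels $U_i\in[0,1]$, and realize $A_p$ as $\{i:U_i\le p\}$. Let $P$ be the least $p$ with $A_p\in\mathcal F$, and let $W=A_P$. Then $W$ is winning and $\mathbb E[P]=\theta(A)$. Almost surely the labels are distinct and $P$ equals exactly one of them.

Agent $i$ belongs to $W$ exactly when the agents with smaller labels do not form a winning set. Conditioning on $U_i$ gives

$$\Pr[i\in W]=\int_0^1\Pr[(A-i)_p\notin\mathcal F]\,dp=\theta(A-i).\tag{1}$$

Let $g_i(p)$ be the probability that $(A-i)_p\notin\mathcal F$ and $(A-i)_p+i\in\mathcal F$. This is also the probability that $P=U_i$, conditional on $U_i=p$. Hence

$$\theta(A-i)-\theta(A)=\int_0^1\Pr[A_p-i\notin\mathcal F,\ A_p\in\mathcal F]\,dp=\int_0^1p\,g_i(p)\,dp=\mathbb E\big[P\cdot\mathbf 1\{P=U_i\}\big].$$

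Summing over $i$, we obtain

$$\sum_{i\in A}\big(\theta(A-i)-\theta(A)\big)=\mathbb E[P]=\theta(A).\tag{2}$$

By (1) and (2),

$$\mathbb E\Big[\sum_{i\in W}q_i(A)\Big]=\sum_{i\in A}\theta(A-i)\cdot\frac{\theta(A-i)-\theta(A)}{\theta(A)\,\theta(A-i)}=1 .$$

So some realization of $W$ has total price at most 1. ∎

**Lemma 3.4.** *Let $\mathcal F$ and $\mathcal G$ be games on $R$ such that, for every $X\subseteq R$, we have $X\in\mathcal F$ or $R\setminus X\in\mathcal G$. Then $\theta_{\mathcal F}(R)+\theta_{\mathcal G}(R)\le1$.*

*Proof.* The events $R_p\notin\mathcal F$ and $R\setminus R_p\notin\mathcal G$ are disjoint, and $R\setminus R_p$ is distributed as $R_{1-p}$. Thus $\Pr[R_p\notin\mathcal F]+\Pr[R_{1-p}\notin\mathcal G]\le1$. Integrate over $p$. ∎

*Proof of Theorem 3.1.* Part (i) follows from Lemma 3.3. For (ii), $D$ is nonempty because $R\in\mathcal F$. An agent $i$ removed from the current set $A$ has $c_i>\beta\,(1/\theta(A)-1/\theta(A-i))$. These bounds telescope to

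$$c(D)>\beta\left(\frac1{\theta(R)}-\frac1{\theta(R\setminus D)}\right),$$

and $\theta(R\setminus D)=1$ because $R\setminus D\notin\mathcal F$. ∎

*Proof of Corollary 3.2.* By subadditivity, Lemma 3.4 applies with $\mathcal G=\mathcal F$, so $\theta(R)\le1/2$. A failure would give $c(D)>1\ge c(R)$, which is impossible. ∎

## 4 A Deterministic Prediction-Augmented Mechanism

We first assume that $v$ is monotone and subadditive. Section 4.1 removes monotonicity.

Two obstacles separate Corollary 3.2 from a robust mechanism. First, we are given a number rather than a set. We therefore select a set by trading its cost against its *level*,

$$\lambda(S)=\left\lfloor\log_3\frac{v(S)}{\omega}\right\rfloor,\qquad\text{with }\lambda(S)=-\infty\text{ if }v(S)=0 .$$

Second, the clock may lose every valuable agent when the selected set is unaffordable. Take three agents with additive values $1,1,\delta$ for a small $\delta>0$. Half of their total value requires two agents, and every clock price is $1/2$. If the first two agents cost $0.6$ each and the third is cheap, only the third survives.

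To prevent this, the two most valuable agents first compete in a weighted second-price auction, whose winner is always hired. We choose the weights so that the leftover budget suffices for the clock whenever the selected set is affordable.

> **Mechanism 2:** Offline mechanism for a monotone subadditive $v$, with a value prediction $\omega$.
>
> 1. Choose $T\subseteq N$ maximizing $\lambda(T)-c(T)$, breaking ties by a fixed total order on sets. Set $L=3^{\lambda(T)}\omega$.
> 2. Let $a$ be the agent of $T$ with the largest singleton value. If $v(a)\ge L/2$, hire $a$ and stop.
> 3. Let $b$ be the agent of $T-a$ with the largest singleton value, and let $R=T\setminus\{a,b\}$. For $j\in\{a,b\}$, set $\mathcal F_j=\{X\subseteq R: v(X+j)\ge L/2\}$ and $\theta_j=\theta_{\mathcal F_j}(R)$.
> 4. Let $h$ be the agent $j\in\{a,b\}$ maximizing $(1-c_j)/\theta_j$, and let $\ell$ be the other one. Set $\beta=(1-c_\ell)\,\theta_h/\theta_\ell$.
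> 5. Run $\mathrm{Clock}(R,\mathcal F_h,\beta)$. If it returns $W$, hire $W+h$. If it fails, hire $h$ alone.
>
> Every hired agent is paid her threshold.

The mechanism is well defined. Since $v(N)>0$, the level of $T$ is finite and $v(T)\ge L>0$. If line 3 is reached, every agent of $T$ has value below $L/2$. Subadditivity then gives $|T|\ge3$, as well as $v(T-a)>L/2$ and $v(T-b)>L/2$. So $\mathcal F_a$ and $\mathcal F_b$ are games on $R$. Finally, the choice of $h$ gives $0\le\beta\le1-c_h$.

**Lemma 4.1.** *Mechanism 2 is truthful, individually rational and budget-feasible.*

*Proof.* We first prove the following claim.

$(\ast)$ *If a hired agent $i$ lowers her cost, the execution is unchanged: the set $T$, the agent $h$, the budget $\beta$, all offers and responses, and the hired set stay the same.*

In line 1, the scores of all sets containing $i$ rise by the same amount, and the other scores do not change. Since $i\in T$, the same set is selected. Lines 2 and 3 depend on the costs only through $T$.

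If $i=h$, she still wins in line 4, and neither $\beta$ nor the clock depends on her cost. If $i\in W$, line 4 does not involve her cost. She accepted every offer made to her and still does, so the clock runs as before. This proves $(\ast)$.

The allocation rule is therefore monotone, and Lemma 2.1(i) gives truthfulness and individual rationality.

If a single agent is hired, her threshold is at most 1. Suppose instead that $W+h$ is hired, and that a member $i$ would also be hired at some cost $z>c_i$. Applying $(\ast)$ at $z$ shows that the executions at $z$ and at $c_i$ coincide. If $i=h$, this forces $z\le1-\beta$. If $i\in W$, it forces $z$ to be at most her last offer. The same bounds hold for $c_i$ itself, so they hold for the thresholds. By Theorem 3.1(i), the total payment is at most $(1-\beta)+\beta=1$. ∎

Our main theorem says that the mechanism obtains half of OPT, after OPT is rounded down to a geometric grid through the prediction.

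**Theorem 4.2.** *For every monotone subadditive $v$, every $\omega>0$ and every cost profile, Mechanism 2 hires a set of value at least*

$$\tfrac12\cdot3^{\lfloor\log_3(\mathrm{OPT}/\omega)\rfloor}\,\omega .$$

**Corollary 4.3.** *Mechanism 2 is 2-consistent and 6-robust. If $\omega=(1-\varepsilon)\,\mathrm{OPT}$ with $\varepsilon\in[0,1)$, its approximation ratio is at most $\min\{2/(1-\varepsilon),\,6\}$.*

Indeed, the bound of Theorem 4.2 always exceeds $\mathrm{OPT}/6$, and it is at least $\omega/2$ when $\omega\le\mathrm{OPT}$. The consistency is optimal by Theorem 2.2.

The key step of the proof is that the clock can fail only when $h$ is valuable on her own.

**Lemma 4.4.** *If the clock fails in line 5, then $c(T)>1$ and $v(h)>L/6$.*

*Proof.* For every $X\subseteq R$, subadditivity gives

$$v(X+a)+v((R\setminus X)+b)\ge v(T)\ge L .$$

So $X\in\mathcal F_a$ or $R\setminus X\in\mathcal F_b$, and Lemma 3.4 yields $\theta_h+\theta_\ell\le1$. Let $D$ be the set of agents removed by the clock. By Theorem 3.1(ii),

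$$c(D)>\beta\,\frac{1-\theta_h}{\theta_h}=(1-c_\ell)\,\frac{1-\theta_h}{\theta_\ell}\ge1-c_\ell .$$

Hence $c(D+\ell)>1$, and in particular $c(T)>1$.

Let $T'=T\setminus(D+\ell)$. The choice of $T$ in line 1 gives

$$\lambda(T')\le\lambda(T)-c(D+\ell)<\lambda(T)-1 .$$

Any set of value at least $L/3$ has level at least $\lambda(T)-1$, so $v(T')<L/3$.

Let $i$ be the last agent removed. Just before her removal, the active set $(R\setminus D)+i$ belonged to $\mathcal F_h$. This means that $v(T'+i)\ge L/2$. By subadditivity, $v(i)>L/2-L/3=L/6$. Finally, $i\in R$ and $h$ is one of the two most valuable agents of $T$, so $v(h)\ge v(i)$. ∎

*Proof of Theorem 4.2.* Let $k=\lambda(S^*)$. We must show that the hired value is at least $3^k\omega/2$. By line 1,

$$\lambda(T)\ge k-c(S^*)+c(T)\ge k-1+c(T).\tag{3}$$

Since $c(T)>0$ and $\lambda(T)$ is an integer, $\lambda(T)\ge k$. If the mechanism stops in line 2 or the clock returns a set, the hired value is at least $L/2\ge3^k\omega/2$.

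If the clock fails, Lemma 4.4 gives $c(T)>1$, so (3) yields $\lambda(T)\ge k+1$. The same lemma then gives $v(h)>L/6\ge3^{k+1}\omega/6=3^k\omega/2$. ∎

### 4.1 The Non-Monotone Case

We use the monotone closure $\bar v(S)=\max_{X\subseteq S}v(X)$, as in Bei et al. (2017).

**Corollary 4.5.** *For every subadditive $v$, monotone or not, there is a deterministic, truthful, individually rational, budget-feasible mechanism with the guarantees of Theorem 4.2 and Corollary 4.3.*

*Proof.* The function $\bar v$ is monotone and has the same OPT as $v$. It is subadditive because, for disjoint $S,S'$ and $X\subseteq S\cup S'$,

$$v(X)\le v(X\cap S)+v(X\cap S')\le\bar v(S)+\bar v(S').$$

Run the allocation rule of Mechanism 2 on $\bar v$ to obtain a set $H$. Hire a subset $X\subseteq H$ with $v(X)=\bar v(H)$, chosen as a function of $H$ alone, and pay thresholds. Property $(\ast)$ still holds for the members of $X$, so the proof of Lemma 4.1 applies. The value guarantee is Theorem 4.2 for $\bar v$. ∎

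### 4.2 Polynomial Time for Additive Valuations

Mechanism 2 can be run in exponential time by enumeration. For additive valuations, rounding makes it efficient, so the $1+\sqrt2$ barrier is also broken in polynomial time. The proof is in Appendix A.

**Theorem 4.6.** *For additive valuations and every $\varepsilon\in(0,1)$, there is a deterministic, truthful, individually rational, budget-feasible mechanism with a value prediction that is $2/(1-\varepsilon)$-consistent and $6/(1-\varepsilon)$-robust. On rational inputs it runs in time polynomial in the input size and $1/\varepsilon$.*

## 5 A Mechanism for the Online Case

Now the agents arrive in uniformly random order, and each must be hired or dismissed on arrival. The mechanism receives a set prediction $\hat S$ and knows $v$ on the subsets of $\hat S$ in advance. Mechanism 1 is not usable here because it revisits agents. Instead, we treat the rejections as the moves of a rival bidder whose budget is the total cost of $\hat S$.

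A state $(S,U,x,y)$ consists of the hired set $S$, the set $U\subseteq\hat S$ of agents yet to arrive, the remaining budget $x\ge0$, and a presumed upper bound $y>0$ on $c(U)$. Define $V(S,\emptyset,x,y)=v(S)$. For $U\ne\emptyset$, define

$$V(S,U,x,y)=\frac1{|U|}\sum_{i\in U}V_i(S,U,x,y),\qquad V_i(S,U,x,y)=\max_{0\le p\le\min\{x,y\}}\min\{F(p),G(p)\},\tag{4}$$

where

$$F(p)=\begin{cases}V(S+i,\,U-i,\,x-p,\,y)&p>0,\\+\infty&p=0,\end{cases}\qquad G(p)=\begin{cases}V(S,\,U-i,\,x,\,y-p)&p<y,\\+\infty&p=y.\end{cases}$$

Here $F$ describes acceptance of the price $p$ and $G$ describes rejection. The infinite values mark responses that are impossible when $0<c_i\le y$.

By induction on $|U|$, the function $V$ is finite and upper semicontinuous in $(x,y)$, and the maximum in (4) is attained. Indeed, as functions of $(x,y,p)$, both $F$ and $G$ equal $+\infty$ on a closed set and are upper semicontinuous off it. Their minimum is therefore upper semicontinuous, and it is finite because $y>0$. So it attains its maximum over $p$. Upper semicontinuity of $V_i$ follows by passing to a convergent subsequence of maximizers.

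> **Mechanism 3:** Online mechanism for a subadditive $v$, with a set prediction $\hat S$.
>
> 1. Set $(S,U,x,y)=(\emptyset,\hat S,1,1)$. Dismiss every agent outside $\hat S$.
> 2. When $i\in U$ arrives, offer her a price $p$ attaining the maximum in (4), and remove her from $U$.
> 3. If she accepts, add her to $S$, pay her $p$, and decrease $x$ by $p$.
> 4. Otherwise decrease $y$ by $p$. If now $y=0$, make no further offers.

Each agent receives at most one offer, which is independent of her declaration and at most the remaining budget. So Mechanism 3 is truthful, individually rational and budget-feasible for every order and every cost profile.

**Theorem 5.1.** *Let $v$ be subadditive, not necessarily monotone. If $c(\hat S)\le1$, Mechanism 3 obtains value at least $v(\hat S)/2$ in expectation over the arrival order. In particular, it is 2-consistent.*

As in Amanatidis et al. (2025), we can buy robustness by running a prediction-free mechanism instead, with probability $1-\tau$.

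**Corollary 5.2.** *Suppose a class of subadditive valuations has a universally truthful, $\rho$-competitive online mechanism. Then for every $\tau\in(0,1)$ it has one that is $2/\tau$-consistent and $\rho/(1-\tau)$-robust in the model of this section.*

Their mechanisms give $\rho=146$ for monotone and $\rho=445$ for non-monotone submodular valuations. Theorem 5.1 rests on the symmetry between the buyer and the rival.

**Lemma 5.3.** *For every partition $(S,D,U)$ of $\hat S$ and all $x,y>0$,*

$$V(S,U,x,y)+V(D,U,y,x)\ge v(\hat S).$$

*Proof.* We use induction on $|U|$. The case $U=\emptyset$ is subadditivity. Otherwise it suffices to prove the inequality with $V_i$ in place of $V$, for each $i\in U$. By symmetry we may assume $y\le x$.

Fix a real $z>V_i(S,U,x,y)$, and let $F,G$ be the functions in (4) for this state. The subsets $\{p:F(p)\ge z\}$ and $\{p:G(p)\ge z\}$ of $[0,y]$ are closed, and they are disjoint by the choice of $z$. The first contains $0$ and the second contains $y$. Since $[0,y]$ is connected, some $p\in(0,y)$ lies in neither. The induction hypothesis gives

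$$V(D+i,\,U-i,\,y-p,\,x)\ge v(\hat S)-G(p)>v(\hat S)-z,$$

$$V(D,\,U-i,\,y,\,x-p)\ge v(\hat S)-F(p)>v(\hat S)-z .$$

The left-hand sides are the acceptance and rejection values of the price $p$ in the state $(D,U,y,x)$. Hence $V_i(D,U,y,x)>v(\hat S)-z$. Now let $z$ decrease to $V_i(S,U,x,y)$. ∎

*Proof of Theorem 5.1.* The invariant $c(U)\le y$ holds initially. It is preserved because $y$ decreases by $p$ only when an agent with $c_i>p$ leaves $U$. So an accepted price satisfies $p\ge c_i>0$, and a rejected price satisfies $p<c_i\le y$.

In either case, the value of $V$ at the new state is at least the value of $V_i$ at the old state. The next agent of $\hat S$ to arrive is uniform in $U$, so the expectation of $V$ never decreases. At the end $V=v(S)$. At the start, Lemma 5.3 with $S=D=\emptyset$ and $x=y=1$ gives $V\ge v(\hat S)/2$. ∎

## 6 An Impossibility Result

We return to the offline setting with a value prediction. We show that consistency below $1+\sqrt2$ forces robustness above it.

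**Theorem 6.1.** *Let $\alpha\ge2$. Every deterministic, truthful, individually rational, budget-feasible mechanism that is $\alpha$-consistent and $\rho$-robust satisfies $(\alpha-1)(\rho-1)\ge2$. This holds for three agents with additive values, even if robustness is required only when $\omega\le\mathrm{OPT}$.*

The following lemma is the combinatorial core of the lower bound of Chen et al. (2011). We include a short proof.

**Lemma 6.2.** *No deterministic, truthful, individually rational, budget-feasible mechanism for three agents has both of the following properties.*

1. *If $c_1+c_2+c_3\le1$, it hires at least two agents.*
2. *If $c_1+c_2+c_3>1$ and $c_1+\min\{c_2,c_3\}\le1$, it hires agent 1, or it hires both 2 and 3.*

*Proof.* Suppose both properties hold. Call $y\in(0,1/4)$ *exceptional* if agent 1 is hired at $(1-y,\,y,\,2/3)$.

Let $y$ be exceptional, and consider the profile $(1/12,\,y,\,2/3)$, whose total cost is below 1. By Lemma 2.1(ii), agent 1 is hired and paid at least $1-y$. At most $y$ remains, so agent 3 is not hired. By the first property, agent 2 is hired, and she is paid at most $y$.

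If some $y'>y$ were also exceptional, agent 2 would likewise be hired at $(1/12,\,y',\,2/3)$. Lemma 2.1(ii) would then force her payment at $(1/12,\,y,\,2/3)$ to be at least $y'$, a contradiction. So at most one value is exceptional. Symmetrically, agent 1 is hired at $(1-y,\,2/3,\,y)$ for at most one $y\in(0,1/4)$.

Choose $y\in(0,1/4)$ avoiding both values. By the second property, agents 2 and 3 are both hired at $(1-y,\,y,\,2/3)$ and at $(1-y,\,2/3,\,y)$. By Lemma 2.1(ii), both are hired at $(1-y,\,y,\,y)$ and each is paid at least $2/3$. This exceeds the budget. ∎

*Proof of Theorem 6.1.* Fix $s>\alpha-1\ge1$. Take additive values $(s,1,1)$ and the prediction $\omega=s+1$.

On the profiles of the second property, $\mathrm{OPT}=\omega$. Consistency gives value at least $(s+1)/\alpha>1$, so that property holds.

On the profiles of the first property, $\mathrm{OPT}=s+2\ge\omega$. If $\rho<(s+2)/s$, the hired value exceeds $s$, so at least two agents are hired. This contradicts Lemma 6.2. Hence $\rho\ge1+2/s$, and letting $s$ decrease to $\alpha-1$ completes the proof. ∎

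## 7 Conclusions

The lower bound of 2 of Amanatidis et al. (2025) is tight throughout the subadditive class. Offline, it is attained deterministically, from a single predicted number, and with constant robustness. Predictions therefore do help offline: they let deterministic mechanisms reach a ratio that is otherwise impossible for them.

Three questions remain. The first is the exact robustness of deterministic 2-consistent mechanisms, which lies in $[3,6]$. The second is whether consistency close to 2 is attainable in polynomial time for submodular valuations from a value prediction. The third is whether exact 2-consistency is compatible with constant robustness online, for submodular valuations and a predicted set.

## A Missing Material from Section 4

*Proof of Theorem 4.6.* Put $\delta=\varepsilon\max_i v(i)/n$ and $w_i=\lfloor v(i)/\delta\rfloor$. Run Mechanism 2 with the valuation $v'(S)=\delta\sum_{i\in S}w_i$ and the prediction $\omega'=(1-\varepsilon)\omega$. The rounding ignores the costs, so Lemma 4.1 applies.

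We have $v'\le v$. Every singleton is affordable, so the optimum for $v'$ satisfies

$$\mathrm{OPT}'\ge\mathrm{OPT}-n\delta\ge(1-\varepsilon)\,\mathrm{OPT}.$$

By Theorem 4.2, the hired value is always at least $\mathrm{OPT}'/6$. If $\omega=\mathrm{OPT}$, then $\omega'\le\mathrm{OPT}'$, and the hired value is at least $\omega'/2$. This gives both ratios.

The integer weights $w_i$ sum to at most $n^2/\varepsilon$, so each of the following computations takes polynomial time.

*Selection.* The level of a set depends only on its total weight. The knapsack dynamic program finds a cheapest set of each total weight, which determines $T$. For the tie-breaking order we use $\sum_{i\in S}2^i$, which the program carries as a secondary additive cost.

*Prices.* Let $m_s$ be the number of non-winning subsets of $A$ of size $s$. Then

$$\theta(A)=\sum_{s=0}^{|A|}m_s\,\frac{s!\,(|A|-s)!}{(|A|+1)!}.$$

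Membership in $\mathcal F_j$ is a threshold condition on total weight, so a dynamic program over size and weight computes every $m_s$. The prices are therefore rationals of polynomial length. Another knapsack program finds a cheapest winning set. The clock has at most $n$ rounds.

*Payments.* By $(\ast)$, a hired agent $i$ stays hired at a higher cost exactly when the execution is unchanged. Her threshold is therefore the minimum of 1, of

$$c_i+\big(\lambda(T)-c(T)\big)-\max_{S\subseteq N-i}\big(\lambda(S)-c(S)\big),$$

and of either $1-\beta$ (if $i=h$) or the lowest offer she received (if $i\in W$). The maximum is computed as in the selection step. ∎
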